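# Limits of High-Dimensional Multi-Task Averaging for Kernel Mean Embeddings of Small Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task averaging estimates the means of $B$ distributions from bags of $N$ points each. For isotropic Gaussian data in dimension $d$, similarities between tasks can be exploited whenever $\log B\ll d$, whatever the bag size. We show that this "blessing of dimensionality" is far more limited for kernel mean embeddings of effective dimension $d$. For every fixed $N$, we use Reed–Muller codes to construct tasks for the Gaussian kernel with $\log B=O((\log d)^N)$. Each task has many exact copies, yet no estimator improves on the empirical means by more than a constant factor. Conversely, two points per bag suffice to match the best convex combination of the other bags' empirical means as soon as $\log B=o((\log d)^2)$. For $N=2$ the two bounds meet, and the best possible improvement factor is $\exp(-\Theta((\log d)^2/\log B))$.

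## 1 INTRODUCTION

We consider the joint estimation of the means $\mu_1,\dots,\mu_B$ of distributions $\mathbb P_1,\dots,\mathbb P_B$, called *tasks*, on a separable Hilbert space $\mathcal H$. The data are independent *bags*

$$X^{(i)}_1,\dots,X^{(i)}_N\overset{\text{i.i.d.}}{\sim}\mathbb P_i,\qquad 1\le i\le B. \tag{1}$$

We write $\mathrm{MSE}(i,\hat\mu)=\mathbb E\|\hat\mu-\mu_i\|^2$. The baseline is the naive estimator $\hat\mu_i^{\rm NE}$, the empirical mean of bag $i$. Its error is $\operatorname{tr}\Sigma_i/N$, where $\Sigma_i$ is the covariance operator of $\mathbb P_i$. We put $\bar\sigma^2=\max_i\operatorname{tr}\Sigma_i/N$.

The main application is kernel mean embedding (KME), where $X=\phi(Z)$ and $\phi$ is the feature map of a bounded kernel. Accordingly, we assume that the data are bounded and have effective dimension at least $d>1$:

$$\|X^{(i)}_k\|\le L\ \text{ a.s.},\qquad d\,\|\Sigma_i\|_{\rm op}\le\operatorname{tr}\Sigma_i. \tag{BS}$$

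Marienwald, Fermanian and Blanchard (2021) proposed to find similar tasks by testing and then average them. Suppose that their tests succeed and return $V$ other tasks within squared distance $\tau\bar\sigma^2$ of $\mu_i$. Their bound on the error is then

$$\frac{\tau V+1}{(1+\tau)V+1}\,\bar\sigma^2 . \tag{2}$$

For isotropic Gaussian data, $\tau$ may be of order $\sqrt{(\log B)/d}$ for any $N$. Under (BS), with $\bar\sigma^2$ of order $L^2/N$, they need

$$\tau\gtrsim\sqrt{\frac{\log B}{d}}+\frac{\sqrt{\log B}}{N^{1/4}} . \tag{3}$$

They ask whether the resulting improvement is minimax optimal, and whether the dependence on $B$ can be weakened.

The second term of (3) excludes small bags, which are the ones with the most to gain from other tasks. It has no Gaussian counterpart, so one might expect a better method to remove it. We show that no method can, and we determine what is possible instead for bags of two points.

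- For every fixed $N$, the gain from high dimension disappears once $\log B$ is of order $(\log d)^N$. The first term of (3) is then only $d^{-1/2+o(1)}$.
- For every fixed $N\ge2$, the bound (2) is attainable up to a vanishing remainder if $\log B=o((\log d)^2)$.

### 1.1 Relation to Previous Work

Multi-task averaging was introduced by Feldman et al. (2014). Blanchard et al. (2024) extended the testing approach, using the tests of Blanchard and Fermanian (2021), and proposed a Q-aggregation estimator. Their minimax analysis identifies the oracle term, such as (2), as the limiting risk in high dimension. Our lower bound concerns the remainder: it holds when the oracle term is arbitrarily small.

The most recent KME bound we know of is due to Fermanian et al. (2026). For identical neighbors, its remainder relative to $1/N$ has order $u\max(d^{-1/2},uN^{-1/2})$, with $u=\log(BN)$. Like (3), it is informative only for $N\gg(\log B)^2$.

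Robust estimators do not settle the case of small bags. They reach Gaussian accuracy at confidence $1-1/B$ when $N\gtrsim\log B$ (Lugosi and Mendelson, 2019), and under a variance assumption alone this sample size is necessary (Devroye et al., 2016). For single observations, list-decodable estimation under a covariance bound has an error polynomial in the number of clusters (Charikar et al., 2017; Diakonikolas et al., 2018). Lower bounds for a single KME were given by Tolstikhin et al. (2017).

Several of our tools come from elsewhere. Barak et al. (2015) used Reed–Muller codes to imitate product noise with few codewords. Reducing a conditional covariance by Gaussian measurements is an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Adding noise so that a sample can answer adaptive queries comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). The proof of Proposition 4 was suggested by a qualitative alternating projection argument of Chevalier and Hrushovski (2021).

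Section 2 explains the ideas and gives the construction. Section 3 states and discusses the results. All proofs are in Appendices A to D.

## 2 METHOD

### 2.1 Overview of the Approach

Think of a task as a long word, and of an observation as the letters at a random set of positions. The effective dimension involves only second moments, so it is large as soon as positions are revealed in a nearly pairwise independent way. A random hyperplane over a finite field has this property.

Now let the words be polynomials of degree $N$. Suppose we have seen $f$ on the hyperplanes $\ker\ell_1,\dots,\ker\ell_N$. Then we cannot distinguish $f$ from $f+\ell_1\cdots\ell_N$, although these two words differ at every unseen position. There are few polynomials of degree $N$, so a moderate number of tasks can contain many copies of each.

The upper bound shows that, for $N=2$, no much smaller family can produce such an ambiguity. The first point leaves some uncertainty about the mean, and the second point can remove it in a limited number of directions. What remains is spread thinly over many directions. We prove that such a residual is almost orthogonal to every vector that depends on the task and takes few values. The empirical mean of a randomly chosen neighbor is such a vector.

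### 2.2 Proposed Construction

Let $k(z,z')=\exp(-\|z-z'\|^2/2)$ be the Gaussian kernel, for which $L=1$. Fix a prime $q$ and an integer $s\ge1$. Let $\mathcal F$ be the space of homogeneous polynomials of degree $N$ in $s+1$ variables over $\mathbb F_q$, including zero. Its cardinality is

$$K=q^{\binom{N+s}{s}} . \tag{4}$$

Consider the Euclidean space with orthonormal basis $(e_{p,a})$, indexed by $p\in\mathbb F_q^{s+1}$ and $a\in\mathbb F_q$. For $f\in\mathcal F$ and a linear hyperplane $H\subset\mathbb F_q^{s+1}$, define the unit vector

$$Z(f,H)=q^{-s/2}\sum_{p\in H}e_{p,f(p)} .$$

The task $\mathbb Q_f$ is the law of $Z(f,H)$ for a uniformly random $H$. We denote its KME by $\mu_f$.

## 3 THEORETICAL RESULTS

We measure the best possible improvement in a favorable situation. Let $\mathcal P(d,B,V)$ be the set of families of $B$ distributions on $\ell^2$ such that:

- their images under the Gaussian feature map satisfy (BS);
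- each distribution is *identical* to at least $V\ge1$ others in the family.

Define

$$\mathcal R(N,d,B,V)=\inf_{(\hat\mu_i)}\ \sup_{\mathcal P(d,B,V)}\ \frac NB\sum_{i=1}^B\mathrm{MSE}(i,\hat\mu_i),$$

where the infimum is over all estimators based on all the bags. The naive estimator shows that $\mathcal R\le1$. An oracle that knows which tasks are identical achieves at most $1/(V+1)$.

### 3.1 A Lower Bound for Every Bag Size

**Theorem 1.** *Let $N,s,V\ge1$ be integers, let $q\ge N$ be a prime, and let $K$ be given by (4). If $d\le q^s$ and $B\ge2(V+1)K$, then*

$$\mathcal R(N,d,B,V)\ge\frac{N}{131\,q}.$$

Optimizing over $q$ and $s$ gives the following.

**Corollary 2.** *Let $N\ge2$ and $A_N=2^{N+2}(1+\log 2N)$. If $d\ge3$, $B\ge d^{A_N}$ and $V\le\sqrt B$, then*

$$\mathcal R(N,d,B,V)\ge\frac1{2000}\exp\left(-2\Big(\frac{A_N(\log d)^N}{\log B}\Big)^{\frac1{N-1}}\right).$$

**Discussion.**

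- The bounds hold even if the distributions $\mathbb Q_f$ are known. Their covariances are multiples of projections, so the usual notions of effective dimension all agree. Their traces lie in $[1/4,1]$, so normalizing by $1/N$ is the same as normalizing by the naive error, up to a factor of 4.
- For fixed $N$, the ratio $\mathcal R$ stays bounded away from zero once $\log B\gtrsim(\log d)^N$. Even for $B=d^C$, with $C$ large depending on $N$, it is polynomially larger than $\sqrt{(\log B)/d}$.
- For $N=1$, taking $q=2$ shows that $B\ge8d(V+1)$ already forces $\mathcal R\ge1/262$.
- The obstruction persists for growing bags. Let $N=\lceil(\log d)^A\rceil$ with $A\ge1$ fixed, and take $q\in[N,2N]$, $s=\lceil\log d/\log q\rceil$ and $V=\lceil d\rceil$. Since $\binom{N+s}{s}\le(e(1+N/s))^s$, we get $\mathcal R\ge1/262$ with $\log B\le d^{1-1/A+o(1)}$.
- For fixed $s$, take $d=V=q^s$, any $N\le q$, and $B=2(V+1)K$. Then $\log B=O(N^s\log d)$, and
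$$\mathcal R\gtrsim\Big(\frac{\log B}{d\log d}\Big)^{1/s}.$$
For $s=2$ this is the first term of (3), up to a factor $\sqrt{\log d}$. The case $s=3$ shows that the second term cannot simply be dropped, even when $N$ is a small power of $d$.

### 3.2 An Oracle Inequality from Two Points per Bag

The next result holds in any separable Hilbert space. Put

$$\varepsilon(d,B)=\exp\Big(-\frac{(\log d)^2}{200\log(Bd)}\Big).$$

**Theorem 3.** *Assume (1) and (BS), with $N,B\ge2$. For every $\gamma\in[0,1]$ there are estimators $\tilde\mu_i$, depending only on the data and on $\gamma,d,L$, such that for all $i$,*

$$\mathrm{MSE}(i,\tilde\mu_i)\le\min_{w}\ \mathrm{MSE}\Big(i,\sum_{j=1}^Bw_j\hat\mu_j^{\rm NE}\Big)+30L^2\varepsilon(d,B).$$

*The minimum is over all probability vectors $w$ with $w_i=\gamma$.*

**Discussion.**

- Suppose that $V$ other tasks lie within squared distance $\tau\bar\sigma^2$ of $\mu_i$. The minimum is then at most $\big(\gamma^2+(1-\gamma)^2(\tau+1/V)\big)\bar\sigma^2$. For the best $\gamma$ this is exactly (2), for any $\tau\ge0$.
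- With $\gamma=0$ the minimum is at most $(\tau+1/V)\bar\sigma^2$, and the estimator needs neither $\tau$ nor $V$.
- Relative to $\bar\sigma^2$, the remainder carries the factor $L^2/\bar\sigma^2$. The theorem is therefore meant for small bags with $\operatorname{tr}\Sigma_i$ of order $L^2$.
- The estimator is obtained from a minimax argument. We make no claim about its computational cost.

The main step is the following inequality. In the application, $\omega$ is the task, $Y$ is the data, $\eta$ is the estimation residual and $\xi$ is the sampling noise.

**Proposition 4.** *Let $\omega$ and $Y$ be random variables, with $\omega$ taking finitely many values. Let $\eta,\xi,\nu$ be random vectors in $\mathbb R^m$, and let $\delta\in(0,1)$. Assume that:*

1. *$\eta+\xi$ is a function of $Y$, and $\nu$ is a function of $\omega$ taking at most $K$ values;*
2. *$\eta$, $\eta+\xi$ and $\nu$ have norm at most $1$;*
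3. *$\mathbb E[\eta\eta^\top\mid Y]\preceq\delta^4I$ and $\mathbb E[\xi\xi^\top\mid\omega]\preceq\delta^4I$.*

*Then, for every integer $J\ge1$,*

$$\big|\mathbb E\langle\eta,\nu\rangle^J\big|\le J\delta(1+\delta)^J+\sqrt K\,\delta^J .$$

### 3.3 The Minimax Rate for Bags of Two Points

**Corollary 5.** *If $d\ge3$, $B\ge d^{39}$ and $d\le V\le\sqrt B$, then*

$$\frac1{2000}\exp\Big(-78\frac{(\log d)^2}{\log B}\Big)\le\mathcal R(2,d,B,V)\le61\exp\Big(-\frac{(\log d)^2}{210\log B}\Big).$$

*Moreover, along any sequence with $d\to\infty$, $V\to\infty$ and $V\le\sqrt B$,*

$$\mathcal R(2,d,B,V)\to0\quad\Longleftrightarrow\quad\log B=o\big((\log d)^2\big).$$

With one point per bag, a number of distinct distributions linear in $d$ defeats every estimator. A second point raises this number to $d^{\Theta(\log d)}$, which is still far below the exponential range available for Gaussian data.

## 4 CONCLUSION

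For KME estimation from small bags, the Gaussian condition $\log B\ll d$ does not guarantee more than a constant-factor gain. For any fixed $N\ge2$, the critical value of $\log B$ lies between the orders $(\log d)^2$ and $(\log d)^N$. For $N=2$ we have determined this threshold, as well as the minimax improvement factor up to constants in its exponent.

Our bounds do not match for $N\ge3$. We conjecture that $(\log d)^N$ is the correct threshold. It is also open whether the guarantee of Theorem 3 can be attained in polynomial time.

## A Proof of Theorem 1

There are $M=1+q+\dots+q^s$ hyperplanes. Each has $q^s$ points, and two distinct ones share $q^{s-1}$ points. A fixed $p\ne0$ lies in a uniform hyperplane with probability

$$\pi=\frac{q^s-1}{q^{s+1}-1}\in\Big[\frac1{q+1},\frac1q\Big].$$

For unit vectors, $k(z,z')=\exp(\langle z,z'\rangle-1)$.

**Effective dimension.** For fixed $f$, the Gram matrix of the $M$ features $\phi(Z(f,H))$ is $(1-b)I+b\mathbf 1\mathbf 1^\top$, with $b=e^{1/q-1}$. The covariance operator has the same nonzero eigenvalues as the centered Gram matrix divided by $M$, which is

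$$\frac{1-b}{M}\Big(I-\frac1M\mathbf 1\mathbf 1^\top\Big).$$

It therefore has $M-1\ge q^s\ge d$ nonzero eigenvalues, all equal, and (BS) holds. Its trace is $(1-b)(1-1/M)\in[1/4,1]$.

**Distances.** Let $f,g\in\mathcal F$, and let $H,H'$ be independent uniform hyperplanes. Put

$$a=q^{-s}|H\cap H'|,\qquad a'=q^{-s}\,|\{p\in H\cap H':f(p)=g(p)\}|.$$

Then $\|\mu_f\|^2=\|\mu_g\|^2=\mathbb E e^{a-1}$ and $\langle\mu_f,\mu_g\rangle=\mathbb Ee^{a'-1}$. Since $0\le a'\le a$ and $f(0)=g(0)=0$,

$$\|\mu_f-\mu_g\|^2\ge\frac2e\,\mathbb E[a-a']=\frac2e\,q^{-s}\pi^2\,|\{p:f(p)\ne g(p)\}|. \tag{5}$$

**The prior.** For each $f\in\mathcal F$, assign $\mathbb Q_f$ to $V+1$ fixed tasks. At least $B/2$ tasks remain. Give each of them an independent uniform polynomial from $\mathcal F$. Every resulting family belongs to $\mathcal P(d,B,V)$.

**The ambiguity.** Consider one of the remaining tasks, with polynomial $f$ and observations $Z(f,H_1),\dots,Z(f,H_N)$. Fix a defining linear form for each hyperplane, write $H_k=\ker\ell_k$, and put $g=f+\ell_1\cdots\ell_N$.

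Conditionally on the hyperplanes and on all other bags, both $f$ and $g$ are uniform on $\mathcal F$. Also $Z(g,H_k)=Z(f,H_k)$ for every $k$. So the pairs $(f,\text{data})$ and $(g,\text{data})$ have the same law, and every estimator $\hat\mu$ satisfies

$$\mathbb E\|\hat\mu-\mu_f\|^2=\tfrac12\,\mathbb E\big[\|\hat\mu-\mu_f\|^2+\|\hat\mu-\mu_g\|^2\big]\ge\tfrac14\,\mathbb E\|\mu_f-\mu_g\|^2 .$$

The polynomials $f$ and $g$ differ exactly outside $H_1\cup\dots\cup H_N$. The expected number of such points is $(q^{s+1}-1)(1-\pi)^N$. By (5),

$$\mathbb E\|\hat\mu-\mu_f\|^2\ge\frac1{2e}(1-q^{-s})\,\pi\,(1-\pi)^N\ge\frac1{2e}\cdot\frac12\cdot\frac2{3q}\cdot\frac14=\frac1{24eq},$$

where we used $(1-\pi)^N\ge(1-1/q)^q\ge1/4$. This applies to at least half of the tasks, and $48e<131$. ∎

## B Proofs of Corollaries 2 and 5

**Corollary 2.** Put

$$D=\log d\ge1,\qquad u=\Big(\frac{\log B}{A_ND}\Big)^{1/(N-1)}\ge1,\qquad s=\lfloor\min(u,D)\rfloor .$$

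By Bertrand's postulate there is a prime $q\in[Nd^{1/s},2Nd^{1/s}]$. Then $q\ge N$, $q^s\ge d$ and $\log q\le(1+\log2N)D/s$. Using $\binom{N+s}{s}\le(s+1)^N\le(2s)^N$, we get

$$\log K\le\tfrac14A_Ns^{N-1}D\le\tfrac14\log B .$$

Since $B\ge256$, we also have $2(V+1)\le4\sqrt B\le B^{3/4}$. Theorem 1 therefore applies and gives $\mathcal R\ge e^{-D/s}/262$. To conclude, use $D/s\le2+2D/u$ and $262e^2<2000$. ∎

**Corollary 5.** The lower bound is Corollary 2, as $A_2<39$. For the upper bound, apply Theorem 3 with $\gamma=0$ and uniform weights on $V$ copies of task $i$. This gives

$$\mathcal R(2,d,B,V)\le1/V+60\,\varepsilon(d,B). \tag{6}$$

If $V\ge d$ and $B\ge d^{39}$, then $1/V\le\varepsilon(d,B)$ and $200\log(Bd)\le210\log B$, which proves the first claim.

If $\log B=o((\log d)^2)$, the right side of (6) tends to zero. Otherwise, for some $c>0$, we have $\log B\ge c(\log d)^2$ along a subsequence. Along it, $B\ge d^{39}$ eventually, and Corollary 2 bounds $\mathcal R$ away from zero. ∎

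## C Proof of Proposition 4

For a random vector $G$ in a Euclidean space, define the strong and weak norms by

$$\|G\|_2^2=\mathbb E\|G\|^2,\qquad\|G\|_{\rm w}^2=\sup_{\|u\|=1}\mathbb E\langle u,G\rangle^2 .$$

We let operators between scalar $L^2$ spaces act coordinatewise on random vectors. An operator of norm $a$ multiplies each of these two norms by at most $a$.

Put $W=\langle\eta,\nu\rangle$, so that $|W|\le1$. We construct tensors $G_k\in(\mathbb R^m)^{\otimes k}$, for $0\le k\le J$, which are functions of $Y$ and satisfy

$$\|G_k\|_2\le(1+\delta)^k,\qquad\|G_k\|_{\rm w}\le\delta^k. \tag{7}$$

In addition, the numbers $\varphi_k=\mathbb E[W^{J-k}\langle G_k,\nu^{\otimes k}\rangle]$ will satisfy

$$|\varphi_k-\varphi_{k-1}|\le\delta(1+\delta)^k. \tag{8}$$

Start from $G_0=1$. Given $G=G_{k-1}$, define the contraction

$$A:L^2(Y)\to L^2(\omega),\qquad Ah=\mathbb E[W^{J-k}h\mid\omega],$$

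and the tensors

$$F=\mathbb E[W^{J-k}\,\eta\otimes G\mid\omega],\qquad R=\mathbb E[W^{J-k}\,\xi\otimes G\mid\omega],\qquad\tilde G=(\eta+\xi)\otimes G .$$

By assumptions 1 and 2, $\tilde G$ is a function of $Y$, and

$$F+R=A\tilde G,\qquad\|\tilde G\|_2\le\|G\|_2,\qquad\mathbb E\langle F,\nu^{\otimes k}\rangle=\varphi_{k-1}. \tag{9}$$

**The weak norm of $F$.** View a unit tensor $u\in(\mathbb R^m)^{\otimes k}$ as a linear map $U:(\mathbb R^m)^{\otimes(k-1)}\to\mathbb R^m$ of Frobenius norm one, so that $\langle u,\eta\otimes G\rangle=\langle\eta,UG\rangle$. Apply Jensen's inequality, then assumption 3 conditionally on $Y$, and then the definition of the weak norm to each row of $U$:

$$\mathbb E\langle u,F\rangle^2\le\mathbb E\langle\eta,UG\rangle^2\le\delta^4\,\mathbb E\|UG\|^2\le\delta^4\|G\|_{\rm w}^2 .$$

Hence $\|F\|_{\rm w}\le\delta^2\|G\|_{\rm w}$.

**The strong norm of $R$.** Let $h$ be a coordinate of $G$. For every unit vector $u\in\mathbb R^m$, the Cauchy–Schwarz inequality and assumption 3 give

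$$\big|\mathbb E[W^{J-k}\langle u,\xi\rangle h\mid\omega]\big|^2\le\delta^4\,\mathbb E[h^2\mid\omega].$$

Take the supremum over $u$ for each value of $\omega$, sum over the coordinates $h$, and take expectations. This gives $\|R\|_2\le\delta^2\|G\|_2$.

**Definition of $G_k$.** The operator $A$ has finite rank, so it has a singular value decomposition. Let $\Pi$ be the projection in $L^2(\omega)$ onto the left singular vectors with singular value at least $\delta$. Let $A^\dagger$ be the pseudo-inverse restricted to these singular values. Then

$$AA^\dagger=\Pi,\qquad\|A^\dagger\|\le1/\delta,\qquad\|A^\dagger A\|\le1,\qquad\|(I-\Pi)A\|\le\delta .$$

Set $G_k=A^\dagger F$. By (9) and the two estimates above,

$$\begin{aligned}
\|G_k\|_{\rm w}&\le\delta^{-1}\|F\|_{\rm w}\le\delta\|G\|_{\rm w},\\
\|G_k\|_2&\le\|A^\dagger A\tilde G\|_2+\|A^\dagger R\|_2\le(1+\delta)\|G\|_2,\\
\|F-AG_k\|_2&=\|(I-\Pi)(A\tilde G-R)\|_2\le(\delta+\delta^2)\|G\|_2 .
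\end{aligned}$$

The first two lines give (7). The third gives (8), because $\varphi_{k-1}-\varphi_k=\mathbb E\langle F-AG_k,\nu^{\otimes k}\rangle$.

**Conclusion.** Let $\nu_j$ range over the values of $\nu$. By Cauchy–Schwarz and (7),

$$|\varphi_J|\le\sum_j\mathbb E\big[\mathbf 1\{\nu=\nu_j\}\,|\langle G_J,\nu_j^{\otimes J}\rangle|\big]\le\delta^J\sum_j\sqrt{\mathbb P(\nu=\nu_j)}\le\sqrt K\,\delta^J .$$

Since $\varphi_0=\mathbb EW^J$, summing (8) over $k$ proves the proposition. ∎

## D Proof of Theorem 3

By scaling, assume $L=1$. Then (BS) implies $\|\Sigma_i\|_{\rm op}\le1/d$.

We first study a single bag $X_1,\dots,X_N$ and fixed candidates $\nu_1,\dots,\nu_K$ in the unit ball. Let $\mathcal C$ be their convex hull. For a distribution $P$ with mean $\mu$ and covariance $\Sigma$, put

$$Q(P)=\gamma^2\,\frac{\operatorname{tr}\Sigma}N+(1-\gamma)^2\operatorname{dist}(\mu,\mathcal C)^2 .$$

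### D.1 A Bound on the Bayes Risk

**Lemma 6.** *Let $\lambda\in(0,1)$, and let $\theta$ be a random variable with finitely many values. Given $\theta$, let $X_1,\dots,X_N$ be i.i.d. from a finitely supported distribution $P_\theta$ on the unit ball of $\mathbb R^m$, with mean $\mu=\mu_\theta$ and covariance $\Sigma_\theta\preceq\lambda I$. Then some estimator $\Psi$ with values in the unit ball satisfies*

$$\mathbb E\|\Psi(X_1,\dots,X_N)-\mu\|^2\le\mathbb E\,Q(P_\theta)+26\,\varepsilon(1/\lambda,K).$$

*Proof.* Write $\varepsilon=\varepsilon(1/\lambda,K)$ and $\kappa=\lambda^{1/5}$, and note that $\kappa\le\varepsilon$. In Steps 1 to 3 we allow noisy measurements of $\mu$. In Step 4 we simulate them using $X_N$.

**Step 1: reducing the posterior covariance.** Let $Y_0=(X_1,\dots,X_{N-1})$. Let $\Lambda_t$ be the largest eigenvalue of $\operatorname{Cov}(\mu\mid Y_t)$, and let $u_t$ be a corresponding unit eigenvector, chosen as a measurable function of $Y_t$. Define recursively

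$$Y_{t+1}=\big(Y_t,\ \langle u_t,\mu\rangle+g_t\big),$$

where the $g_t\sim\mathcal N(0,\kappa)$ are independent of each other and of $(\theta,X_1,\dots,X_N)$.

Put $c_t=\mathbb E[\mu\mid Y_t]$ and $r_t=\mathbb E\|\mu-c_t\|^2$. Consider the $Y_{t+1}$-measurable estimator

$$c_t+\frac{\Lambda_t}{\Lambda_t+\kappa}\big(\langle u_t,\mu-c_t\rangle+g_t\big)u_t .$$

Conditionally on $Y_t$, its risk is smaller than that of $c_t$ by $\Lambda_t^2/(\Lambda_t+\kappa)$. Therefore

$$r_t-r_{t+1}\ge\mathbb E\frac{\Lambda_t^2}{\Lambda_t+\kappa}\ge\frac\kappa2\,\mathbb P(\Lambda_t>\kappa).$$

Since $r_0\le1$, some deterministic $t\le\kappa^{-2}$ satisfies $r_t-r_{t+1}\le\kappa^2$. Fix this $t$, and write $Y=Y_t$, $c=c_t$ and $\mathcal E=\{\Lambda_t\le\kappa\}$. Then $\mathbb P(\mathcal E^c)\le2\kappa$.

**Step 2: the residual is almost orthogonal to the candidates.** Let $\zeta=\sum_jw_j(\theta)\nu_j$ be the point of $\mathcal C$ closest to $\mu$, where $w(\theta)$ is a probability vector. Given $\theta$, draw an index $j$ from $w(\theta)$, independently of all other variables. Put $\omega=(\theta,j)$, $\nu=\nu_j$ and

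$$\eta=\tfrac12\mathbf 1_{\mathcal E}\,(\mu-c),\qquad\xi=\tfrac12\mathbf 1_{\mathcal E}\,(X_1-\mu).$$

As $N\ge2$, the sum $\eta+\xi=\frac12\mathbf 1_{\mathcal E}(X_1-c)$ is a function of $Y$. We have $\mathbb E[\eta\eta^\top\mid Y]\preceq\kappa I$ by the definition of $\mathcal E$, and $\mathbb E[\xi\xi^\top\mid\omega]\preceq\Sigma_\theta\preceq\kappa I$. So Proposition 4 applies with $\delta=\kappa^{1/4}=\lambda^{1/20}$.

Put $D=\log(1/\lambda)$, and let $J$ be the smallest even integer with $J\ge1+10(\log K)/D$. Then $\sqrt K\delta^J\le\delta$ and $J\le3+10(\log K)/D$. Hence

$$\mathbb E|\langle\eta,\nu\rangle|\le(J+1)^{1/J}(1+\delta)\,\delta^{1/J}\le4\exp\Big(-\frac{D^2}{60D+200\log K}\Big)\le4\varepsilon .$$

Since $\mathbb E[\nu\mid\theta,Y]=\zeta$, it follows that

$$\mathbb E\langle\mu-c,\zeta\rangle=\mathbb E\langle\mu-c,\nu\rangle\le8\varepsilon+2\,\mathbb P(\mathcal E^c)\le12\varepsilon. \tag{10}$$

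**Step 3: the risk.** Put $\beta=\gamma/N$ and $\alpha=(\gamma-\beta)/(1-\beta)\in[0,1]$. Let $\bar X'$ be the average of $X_1,\dots,X_{N-1}$, and let $\zeta'=\alpha\bar X'+(1-\alpha)\zeta$. We have

$$\|\mu-c\|^2\le\|\mu-\zeta'\|^2+2\langle\mu-c,\zeta'-c\rangle .$$

The vector $\alpha\bar X'-c$ is a function of $Y$, so it is orthogonal to $\mu-c$ in $L^2$. By (10),

$$\mathbb E\|\mu-c\|^2\le\frac{\alpha^2}{N-1}\,\mathbb E\operatorname{tr}\Sigma_\theta+(1-\alpha)^2\,\mathbb E\|\mu-\zeta\|^2+24\varepsilon .$$

Given $\theta$, the vector $X_N-\mu$ is centered and independent of $Y$. Hence $\hat\mu=\beta X_N+(1-\beta)c$ satisfies

$$\mathbb E\|\hat\mu-\mu\|^2=\beta^2\,\mathbb E\operatorname{tr}\Sigma_\theta+(1-\beta)^2\,\mathbb E\|\mu-c\|^2\le\mathbb E\,Q(P_\theta)+24\varepsilon .$$

Here we used $(1-\beta)(1-\alpha)=1-\gamma$ and $\beta^2+(\gamma-\beta)^2/(N-1)=\gamma^2/N$.

**Step 4: simulating the measurements.** Run the same procedure, with the same functions $u_n(\cdot)$ and $c(\cdot)$, but replace each measurement by $\langle u_n,X_N\rangle+g_n$. The output is now a randomized function of the bag.

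Let $\mathbb M$ and $\mathbb M'$ be the joint laws of $(\theta,X_N,Y)$ in the original and the simulated procedure. Under $\mathbb M$, each $u_n$ is independent of $X_N$ given $\theta$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb M\,\|\,\mathbb M')=\sum_{n=0}^{t-1}\frac{\mathbb E_{\mathbb M}\langle u_n,X_N-\mu\rangle^2}{2\kappa}\le\frac{t\lambda}{2\kappa}\le\frac{\kappa^2}2 .$$

By Pinsker's inequality, the total variation distance is at most $\kappa/2$. The loss lies in $[0,4]$, so the risk increases by at most $2\kappa\le2\varepsilon$. Finally, averaging the output over the $g_n$ gives a deterministic estimator, and by convexity this does not increase the risk. ∎

### D.2 From the Bayes Risk to a Uniform Bound

**Lemma 7.** *For any candidates $\nu_1,\dots,\nu_K$ in the unit ball of $\mathcal H$, there is a measurable estimator $\Psi$ with the following property. For every distribution $P$ on that ball with $\|\Sigma\|_{\rm op}\le1/d$,*

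$$\mathbb E\|\Psi(X_1,\dots,X_N)-\mu\|^2\le Q(P)+27\,\varepsilon(d,K).$$

*Proof.* First let $\mathcal H=\mathbb R^m$. Fix a finite subset $\mathcal X$ of the unit ball, and consider the distributions on $\mathcal X$ with $\Sigma\preceq\lambda I$. The maps from $\mathcal X^N$ to the ball form a compact convex set, on which each risk is continuous and convex.

We use the minimax theorem (Sion, 1958): for a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be exchanged. Given finitely many distributions, apply it to the average of the risk minus $Q$ under a prior on them. By Lemma 6, a single map has risk at most $Q(P)+26\varepsilon(1/\lambda,K)$ for each of them. By the finite intersection property, a single map does so for all distributions on $\mathcal X$ with $\Sigma\preceq\lambda I$.

Now take for $\mathcal X$ a $\rho$-net of the ball, and round each observation to $\mathcal X$. Rounding changes the mean, the standard deviation in each direction, and $\sqrt{\operatorname{tr}\Sigma}$ by at most $\rho$. We may therefore take $\lambda=(d^{-1/2}+\rho)^2$. The loss and $Q(P)$ change by $O(\rho)$, uniformly in $P$. Since $\varepsilon$ is continuous in its first argument, a small enough $\rho$ proves the lemma in $\mathbb R^m$.

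For general $\mathcal H$, let $S$ be the orthogonal projection onto the span of the candidates. Estimate $S\mu$ as above from $SX_1,\dots,SX_N$. Estimate $(I-S)\mu$ by $\gamma(I-S)\bar X$, where $\bar X$ is the empirical mean. The second estimator has risk

$$\gamma^2\operatorname{tr}((I-S)\Sigma)/N+(1-\gamma)^2\|(I-S)\mu\|^2 .$$

Adding the two bounds and using Pythagoras' theorem gives the claim. ∎

### D.3 Conclusion of the Proof

Fix $i$, and let $\rho=\varepsilon(d,B)/5$. Round each $\hat\mu_j^{\rm NE}$, $j\ne i$, to the first point $\nu_j$ within distance $\rho$ in a fixed dense sequence of the unit ball. Let $\tilde\mu_i$ be the estimator of Lemma 7 for these $B-1$ candidates, applied to bag $i$. There are only countably many possible lists of candidates, so $\tilde\mu_i$ is measurable.

For every probability vector $(v_j)_{j\ne i}$,

$$\operatorname{dist}(\mu_i,\mathcal C)^2\le\Big\|\sum_{j\ne i}v_j\hat\mu_j^{\rm NE}-\mu_i\Big\|^2+5\rho .$$

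The candidates are independent of bag $i$, and $\varepsilon(d,B-1)\le\varepsilon(d,B)$. Applying Lemma 7 conditionally on the other bags gives

$$\mathrm{MSE}(i,\tilde\mu_i)\le\gamma^2\frac{\operatorname{tr}\Sigma_i}N+(1-\gamma)^2\,\mathbb E\Big\|\sum_{j\ne i}v_j\hat\mu_j^{\rm NE}-\mu_i\Big\|^2+28\,\varepsilon(d,B).$$

By independence, the first two terms add up to the error of $\gamma\hat\mu_i^{\rm NE}+(1-\gamma)\sum_{j\ne i}v_j\hat\mu_j^{\rm NE}$. Minimizing over $v$ proves the theorem. ∎
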